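# Nearly Tight Coreset Bounds for the Sampling Procedures of StreamKM++

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many points the coreset tree of StreamKM++ must sample to produce a $(k,\varepsilon)$-coreset for $k$-means clustering in fixed dimension $d$. Ackermann et al. [2012] proved a coreset guarantee for exact $k$-means++ seeding. They left open whether it extends to the coreset tree, which is the procedure that their algorithm runs.

We show that it does, at a larger size. If each sample is weighted by the number of input points nearest to it, the required size is $\tilde\Theta(k/\varepsilon^{d}+k^{(2d+1)/3}/\varepsilon^{(d+2)/3}+k^d)$. If each sample is weighted by the size of its leaf, it is $\tilde\Theta(k/\varepsilon^{d}+k^d/\varepsilon)$. The latter coreset is computed in expected time $\mathcal O(n\log(n\Delta))$ for $n$ points of spread $\Delta$. These results give a guarantee for the complete streaming algorithm. We also prove that exact seeding needs $\Omega(k\varepsilon^{-d}\log n)$ samples, which matches the known upper bound.

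Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.5.3 [**Pattern Recognition**]: Clustering

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Adaptive sampling, coreset tree, intrinsic volumes, $k$-means

## 1. INTRODUCTION

Clustering describes a dataset by a few groups of similar objects. In Euclidean $k$-means clustering, the objects are points, and one looks for $k$ centers that minimize the total squared distance from the points to their closest centers. When the data arrives as a stream that cannot be stored, it is common to keep only a *coreset*. This is a small weighted set on which every choice of centers costs about as much as on the input.

The algorithm StreamKM++ [Ackermann et al. 2012] builds its coresets with the $k$-means++ seeding of Arthur and Vassilvitskii [2007]. It draws $m$ points, each with probability proportional to its squared distance from the earlier ones, and weights each sample by the number of points it represents. The main theorem of Ackermann et al. (their Theorem 3.1) states that

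$$m=\left(\frac d{\delta\varepsilon}\right)^{\mathcal O(d)}k\log(n)\,\log^{d/2}\!\left(\frac{k\log n}{\delta\varepsilon}\right)$$

samples give a $(k,6\varepsilon)$-coreset with probability at least $1-\delta$.

However, StreamKM++ does not run the procedure covered by this theorem, because its direct implementation takes time $\Theta(dnm)$. It uses a *coreset tree*, in which a new sample can only take over points from its own leaf. Ackermann et al. ask whether their theorem carries over to this tree. They also suggest that the dependence on $d$ in their bound may be improvable. In this article, we settle the first question and determine the exponent of $1/\varepsilon$ in the second.

### 1.1. Related Work

Har-Peled and Mazumdar [2004] obtained coresets of size $\mathcal O(k\varepsilon^{-d}\log n)$ from exponential grids. Aggarwal et al. [2009] showed that $\mathcal O(k)$ steps of $k$-means++ seeding give a constant-factor bicriteria approximation.

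The closest earlier work is that of Bhattacharya et al. [2022]. They sharpened the theorem above to $\mathcal O(k\varepsilon^{-d}\log n)$ samples. They also proved that this many points can be necessary to push the quantization cost below $\varepsilon^2$ times the optimal $k$-means cost. Small quantization cost is only a sufficient condition for a coreset, since the errors of different points may cancel. Their lower bound therefore does not say when the sample fails to be a coreset. None of these works treats the coreset tree.

Other constructions give smaller coresets. In fixed dimension, size $\tilde{\mathcal O}(k\varepsilon^{-2})$ is achievable [Cohen-Addad et al. 2021]. In unrestricted dimension, the optimal size is $\tilde\Theta(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$; see Hu et al. [2026] and the references there. Our results concern the procedures of StreamKM++ and do not change these bounds.

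Dasgupta and Freund [2008] and Verma et al. [2009] analyze other partition trees by bounding how fast cell diameters decrease with the depth. They do not compare a tree with an optimal $k$-clustering. That early cuts can fragment later objects is familiar from binary space partitions [Paterson and Yao 1990].

### 1.2. Our Contribution

We prove what is, to our knowledge, the first coreset guarantee for the coreset tree. We also prove that it is nearly tight in $k$ and $\varepsilon$ simultaneously. In the following table, $d$ is fixed, the success probability is constant, and tildes hide powers of $\log(kn/\varepsilon)$.

| Procedure | Previously known | This article |
|---|---|---|
| Coreset tree, nearest-point weights | no bound | $\tilde\Theta\big(k/\varepsilon^{d}+k^{(2d+1)/3}/\varepsilon^{(d+2)/3}+k^d\big)$ |
| Coreset tree, leaf weights | no bound | $\tilde\Theta\big(k/\varepsilon^{d}+k^d/\varepsilon\big)$ |
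| Exact seeding | $\mathcal O(k\varepsilon^{-d}\log n)$ | $\Theta(k\varepsilon^{-d}\log n)$ |

For $k=\mathcal O(1/\varepsilon)$, the tree is as good as exact seeding up to logarithmic factors. For $d\ge2$ and larger $k$, it loses a power of $k\varepsilon$. In particular, the size bound of Ackermann et al. cannot hold unchanged for the tree. We do not determine the logarithmic factors for the tree, and we do not optimize the constants that depend on $d$.

The usual packing argument fails for the tree, because samples in different leaves can be arbitrarily close. We replace it by an inequality for the intrinsic volumes of the regions of the tree. Our lower bounds use inputs on which the sampling errors have a common sign.

## 2. PRELIMINARIES

### 2.1. Euclidean *k*-Means Clustering and Coresets

Throughout, $d$ is fixed, hidden constants depend only on $d$, and $\log$ is the binary logarithm. The input $P\subset\mathbb R^d$ is a multiset of $n\ge2$ points. We call its distinct elements *locations*. We assume $0<\varepsilon\le1$ and $0<\delta<1$.

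Let $\mathrm D(x,y)=\|x-y\|$, let $\mathrm D(x,C)=\min_{c\in C}\mathrm D(x,c)$, and let $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D^2(p,C)$. We fix an optimal set $C^*$ of $k$ centers and write $\mathrm{OPT}=\mathrm{cost}(P,C^*)$.

*Definition 2.1.* A set $S$ with weights $w$ is a $(k,\varepsilon)$*-coreset* of $P$ if every set $C$ of $k$ centers satisfies

$$\Big|\sum_{q\in S}w(q)\,\mathrm D^2(q,C)-\mathrm{cost}(P,C)\Big|\le\varepsilon\,\mathrm{cost}(P,C).$$

The inequality then also holds for fewer than $k$ centers, since we can add remote ones. All weights in this article are induced by a map $\pi:P\to S$, that is, $w(q)=|\pi^{-1}(q)|$. The following fact is standard.

**LEMMA 2.2.** *If $\sum_{p\in P}\mathrm D^2(p,\pi(p))\le(\varepsilon/3)^2\,\mathrm{OPT}$, then $\pi$ induces a $(k,\varepsilon)$-coreset.*

PROOF. The vectors $(\mathrm D(p,C))_{p\in P}$ and $(\mathrm D(\pi(p),C))_{p\in P}$ differ by at most $(\varepsilon/3)\sqrt{\mathrm{cost}(P,C)}$ in Euclidean norm. Moreover, $(1\pm\varepsilon/3)^2\in[1-\varepsilon,1+\varepsilon]$. □

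### 2.2. The Sampling Algorithms

Both procedures of Ackermann et al. keep a representative $\mathrm{rep}(p)\in S$ for each point $p$. With $r(p)=\mathrm D(p,\mathrm{rep}(p))$, they can be written as follows.

**ALGORITHM 2.1.** AdaptiveCoreset$(P,m)$ and TreeCoreset$(P,m)$

```
1  draw q uniformly from P; set S ← {q} and rep(p) ← q for all p
2  while |S| < m and some r(p) is positive
3      draw q from P with probability proportional to r(q)²; add q to S
4      AdaptiveCoreset:  Q ← P
       TreeCoreset:      Q ← {p : rep(p) = rep(q)}
5      set rep(p) ← q for all p in Q with D(p,q) ≤ r(p)
```

No value $r(p)$ ever increases. We call $\sum_pr(p)^2$ the *movement*.

In TreeCoreset, the points with a common representative form a leaf of a binary tree, and each step splits one leaf. A node $v$ has a multiset $P_v$, a representative $q_v\in P_v$, and a cost $\mathrm{cost}(v)=\mathrm{cost}(P_v,\{q_v\})$. It also has a closed convex *region* $K_v\supseteq P_v$. The root has region $\mathbb R^d$, and a split cuts $K_v$ along the bisector of $q_v$ and the new sample. Given that $v$ is split, the new sample is $p\in P_v$ with probability $\mathrm D^2(p,q_v)/\mathrm{cost}(v)$.

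*Nearest-point weights* are induced by mapping each point to a nearest sample. These are the weights specified by Ackermann et al. *Leaf weights* are induced by $\mathrm{rep}$ and need no further computation.

### 2.3. Scales

If $\mathrm{OPT}=0$, both algorithms reproduce $P$ after at most $k$ samples. Otherwise, we use exponentially growing scales as in Har-Peled and Mazumdar [2004]. Put

$$R=\sqrt{\mathrm{OPT}/n},\qquad L=\lceil\tfrac12\log n\rceil+5 .$$

For nonempty $A\subseteq C^*$, let $\rho_A(p)$ be the smallest number $2^iR$, with $i\ge0$ an integer, that is at least $\mathrm D(p,A)$. Then

$$\rho_A(p)^2\le4\,\mathrm D^2(p,A)+R^2,\qquad \rho_A(q)\le2\big(\rho_A(p)+\mathrm D(p,q)\big).\tag{1}$$

We write $\rho_*$ for $\rho_{C^*}$ and $\rho_c$ for $\rho_{\{c\}}$. By (1), $\sum_{p\in P}\rho_*(p)^2\le5\,\mathrm{OPT}$.

### 2.4. Tools from Probability and Convexity

Suppose that each of $t$ trials succeeds with probability at least $\varphi$, conditioned on the past. By the Chernoff bound, there are more than $U$ successes with probability at least $1-\delta$ whenever

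$$t\varphi\ge2U+8\ln(1/\delta).\tag{2}$$

We also use the intrinsic volumes $V_0,\dots,V_d$ of compact convex sets in $\mathbb R^d$, and we put $V_{d+1}=0$. They have the following properties [Klain and Rota 1997].

- They are nonnegative, monotone under inclusion, and zero on the empty set. Also, $V_0(A)=1$ if $A\neq\emptyset$.
- If $A\cup A'$ is convex, then $V_j(A)+V_j(A')=V_j(A\cup A')+V_j(A\cap A')$.
- If $A$ lies in a hyperplane and $I$ is a segment of length $\lambda$ orthogonal to it, then the Minkowski sum satisfies $V_{j+1}(A+I)=V_{j+1}(A)+\lambda V_j(A)$.

## 3. ANALYSIS OF THE CORESET TREE

Define

$$F_{\rm leaf}(k,\varepsilon)=\frac k{\varepsilon^d}+\frac{k^d}\varepsilon,\qquad F_{\rm near}(k,\varepsilon)=\frac k{\varepsilon^d}+\frac{k^{(2d+1)/3}}{\varepsilon^{(d+2)/3}}+k^d .$$

We write $F$ for $F_{\rm leaf}$ if leaf weights are used, and for $F_{\rm near}$ if nearest-point weights are used.

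**THEOREM 3.1.** *For either choice of weights, there is a size*

$$m^*=\mathcal O\!\left(F(k,\varepsilon)\cdot\log^d(n)\cdot\log^{3d/2}\!\Big(\frac{2k\log n}{\delta\varepsilon}\Big)\cdot\log\frac2\delta\right)$$

*such that, for every input $P$ of $n$ points and every $m\ge m^*$, algorithm* TreeCoreset *computes a $(k,\varepsilon)$-coreset with probability at least $1-\delta$.*

We first bound the size of any tree whose cuts leave enough room on both sides. Then we show that the random tree behaves like such a tree until its movement is small.

### 3.1. Trees of Wide Cuts

Let $\mathcal B$ be a finite family of closed balls, and let $0<\lambda\le1$. A hyperplane cuts a closed convex set into two closed parts. We call the cut $(\mathcal B,\lambda)$*-wide* if each part contains a segment that is orthogonal to the hyperplane, lies in some ball of $\mathcal B$, and has length $\lambda$ times the radius of that ball. The two parts may use different balls.

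We need to view a region from several balls at once. For a sequence $\sigma$ of $j$ balls with centers $z_i$ and radii $s_i$, put

$$T_\sigma(x)=\sum_{i=1}^j\frac{x-z_i}{s_i},\qquad K^\sigma=\{T_\sigma(x):x\in K,\ \|T_\sigma(x)\|\le j\}.$$

For $j\ge1$, the map $T_\sigma$ is a scaling by $t_\sigma=\sum_i1/s_i$ followed by a translation. For the empty sequence, $t_\sigma=0$ and $K^\sigma=\{0\}$ whenever $K\neq\emptyset$. Let $\sigma B$ denote $\sigma$ followed by the ball $B$. We have

$$T_\sigma(x)+T_B(y)=T_{\sigma B}\Big(\frac{t_\sigma x+t_By}{t_\sigma+t_B}\Big).$$

Hence every convex set $K$ satisfies

$$K^\sigma+K^B\subseteq K^{\sigma B}.\tag{3}$$

**LEMMA 3.2.** *Consider a binary tree of $(\mathcal B,\lambda)$-wide cuts with root region $K$ and at most $M$ leaves, where $M\ge2$. For every sequence $\sigma$ of $j\le d$ balls,*

$$\sum_{\ell\text{ leaf}}V_j(K_\ell^\sigma)\le\sum_{i=0}^{d-j}\Big(\frac{\log M}\lambda\Big)^i\sum_{\tau\in\mathcal B^i}V_{j+i}(K^{\sigma\tau}).$$

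PROOF. For an inner node $v$, let $X_v\ne\emptyset$ be the intersection of the regions of its children. The second property of intrinsic volumes gives

$$\sum_\ell V_j(K_\ell^\sigma)=V_j(K^\sigma)+\sum_vV_j(X_v^\sigma).\tag{4}$$

Let $u$ be a child of $v$ that has at most half of the leaves below $v$. Let $I\subseteq K_u\cap B$ be its segment. By (3), $K_u^{\sigma B}$ contains $X_v^\sigma+I^B$. The segment $I^B$ has length $\lambda$ and is orthogonal to a hyperplane containing $X_v^\sigma$. Therefore,

$$\lambda V_j(X_v^\sigma)\le V_{j+1}(K_u^{\sigma B})\le\sum_{\ell\text{ below }u}V_{j+1}(K_\ell^{\sigma B}),$$

where the last step applies (4) to the subtree of $u$.

A leaf lies in the subtrees of at most $\log M$ of the chosen children $u$. Summing over $v$, we get

$$\sum_\ell V_j(K_\ell^\sigma)\le V_j(K^\sigma)+\frac{\log M}\lambda\sum_{B\in\mathcal B}\sum_\ell V_{j+1}(K_\ell^{\sigma B}).$$

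Since $V_{d+1}=0$, the lemma follows by downward induction on $j$. □

Used directly, this lemma leads to a bound of $\tilde{\mathcal O}((k/\varepsilon)^d)$. To do better, we allow fine cuts only after a node has been tied to one center.

For $c\in C^*$, let $\mathcal B_c$ consist of the $L$ balls around $c$ with radii $2R,4R,\dots,2^LR$. Let $\mathcal B_*=\bigcup_c\mathcal B_c$. Fix $0<\theta\le1$, and put $\theta_*=1$ and $\theta_c=\theta$. A finite tree of cuts is *admissible* if its nodes carry labels from $\{*\}\cup C^*$ such that

- the children of a node with label $c\in C^*$ have label $c$, and
- the cut at an inner node with label $a$ is $(\mathcal B_a,\lambda\theta_a)$-wide.

**LEMMA 3.3.** *Every admissible tree has at most $M^*=\mathcal O(A\log^dA)$ leaves, where $A=(L/\lambda)^dF_{\rm leaf}(k,\theta)$.*

PROOF. Let the tree have $M\ge2$ leaves, and put $\kappa=(L/\lambda)\log M$. The cuts at nodes with label $*$ form a top tree. Let $u$ range over the leaves of this top tree.

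For a sequence $\sigma$ of $j\le d$ balls, apply Lemma 3.2 to the top tree. All sets on the right-hand side lie in a ball of radius $d$, and $|\mathcal B_*|\le kL$. Thus,

$$\sum_uV_j(K_u^\sigma)=\mathcal O\big((k\kappa)^{d-j}\big).\tag{5}$$

All cuts in the subtree of $u$ are $(\mathcal B_c,\lambda\theta)$-wide for a single center $c$. By Lemma 3.2 with the empty sequence, this subtree has at most

$$\sum_{j=0}^d\Big(\frac{\log M}{\lambda\theta}\Big)^j\sum_{\sigma\in\mathcal B_c^j}V_j(K_u^\sigma)$$

leaves. Over all $c$, there is one sequence of length $0$, and there are at most $kL^j$ sequences of each length $j\ge1$. Summing over $u$ and using (5), we obtain

$$M=\mathcal O\Big((k\kappa)^d+\sum_{j=1}^dk\,(\kappa/\theta)^j(k\kappa)^{d-j}\Big)=\mathcal O\big(\kappa^dF_{\rm leaf}(k,\theta)\big).$$

So $M/\log^dM=\mathcal O(A)$, which implies the claim. □

### 3.2. Random Splits

A random split need not be wide, and a narrow cut may double the remaining work. We compensate for this with splits that reduce the cost of both children. Let $\beta=17^{-d}/8$. A split of $v$ is *balanced* if both children have cost at most $(1-\beta)\,\mathrm{cost}(v)$.

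**LEMMA 3.4.** *Given that $v$ is split, the split is balanced with probability at least $\beta$.*

PROOF. Assume $q_v=0$. Give each $x\in P_v$ the mass $\|x\|^2/\mathrm{cost}(v)$, so that the new sample $y$ is drawn according to mass. Let $s>0$ be a median of $\|x\|$ under this distribution. One of the following two cases applies.

First, suppose that $\{s\le\|x\|\le2s\}$ has mass at least $1/4$. This set can be covered by $17^d$ balls of radius $s/4$. So it has a subset $X$ of mass at least $2\beta$ and diameter at most $s/2$. If $y\in X$, every point of $X$ loses at least three quarters of its cost. The split is then balanced.

Second, suppose that $\{\|x\|>2s\}$ has mass at least $1/4$. The unit sphere can be covered by $5^d$ balls of radius $1/2$. So this set has a subset $X$ of mass at least $2\beta$ in which all angles at the origin are at most $60^\circ$. Let $s'$ be a median of the norm on $X$. With probability at least $\beta$, we have $y\in X$ and $\|y\|\le s'$. In that event, every $x\in X$ with $\|x\|\ge s'$ satisfies

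$$\|x-y\|^2\le\|x\|^2+\|y\|^2-\|x\|\|y\|\le\|x\|^2$$

and moves to $y$. Every $x$ with $\|x\|\le s$ stays with $q_v$. Each child therefore misses points of mass at least $\beta$, and no point becomes more expensive. □

**LEMMA 3.5.** *Let $0<\gamma\le1$ and $\Lambda=\log(2k\log(n)/(\delta\gamma))$. With probability at least $1-\delta$, the movement of* TreeCoreset *is at most $\gamma^2\,\mathrm{OPT}$ after*

$$m=\big\lceil C_1\,F_{\rm leaf}(k,\gamma)\log^d(n)\,\Lambda^{3d/2}\log(2/\delta)\big\rceil$$

*samples, where $C_1$ depends only on $d$.*

PROOF. Put

$$\theta=\frac\gamma{28},\qquad W=185\,\mathrm{OPT},\qquad c_0=\frac{\theta^2W}m,\qquad \alpha=\frac1{\log(m/\theta^2)},\qquad \lambda=\frac{\beta\sqrt\alpha}{128}.$$

Let $A$ and $M^*$ be given by Lemma 3.3. Both $1/\alpha$ and $\log A$ are $\mathcal O(\Lambda+\log C_1)$. Hence $M^*=\mathcal O\big(F_{\rm leaf}(k,\gamma)\log^d(n)(\Lambda+\log C_1)^{3d/2}\big)$. For large enough $C_1$, it follows that

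$$m-1\ge28M^*\ln(2e/\delta).\tag{6}$$

*Labels.* The root starts with label $*$, and every other node starts with the label of its parent. If a new node $u$ has label $*$ and $\mathrm{cost}(u)\le\sum_{p\in P_u}\rho_*(p)^2$, we immediately relabel it with a center $c\in C^*$ nearest to $q_u$. Let $a(v)$ be the resulting label of $v$, and put

$$\omega(v)=\sum_{p\in P_v}\rho_{a(v)}(p)^2 .$$

When $u$ is relabeled, each $p\in P_u$ satisfies

$$\mathrm D(p,c)\le\mathrm D(p,q_u)+\mathrm D(q_u,C^*)\le2\,\mathrm D(p,q_u)+\rho_*(p).$$

By Minkowski's inequality, $\mathrm{cost}(P_u,\{c\})\le9\sum_{P_u}\rho_*^2$. By (1), $\sum_{P_u}\rho_c^2\le37\sum_{P_u}\rho_*^2$. The relabeled nodes have disjoint point sets. Therefore,

$$\sum_v\omega(v)\le W\quad\text{for every family of nodes with disjoint point sets.}\tag{7}$$

In particular, $\rho_{a(v)}(p)\le\sqrt W\le2^{L-1}R$ for all $p\in P_v$.

*Most splits are wide.* Call $v$ *active* if all its proper ancestors are active and

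$$\mathrm{cost}(v)>\max\{\theta_{a(v)}^2\,\omega(v),\ c_0\}.$$

Suppose that an active node $v$ with label $a$ is split by the sample $p$. Call the split *good* if $\mathrm D(p,q_v)\ge16\lambda\theta_a\rho_a(p)$. In that case, (1) and $16\lambda\le1$ give $\mathrm D(p,q_v)\ge4\lambda\theta_a\rho_a(q_v)$.

From each $x\in\{p,q_v\}$, draw the segment of length $2\lambda\theta_a\rho_a(x)$ toward the other point. It lies in $K_v$, does not cross the bisector, and stays in a ball of $\mathcal B_a$ with radius $2\rho_a(x)$. So a good split is $(\mathcal B_a,\lambda\theta_a)$-wide.

Put $y=(c_0/\mathrm{cost}(v))^\alpha\le1$, and note that $(W/c_0)^\alpha=2$. The probability $\eta$ that the split is not good satisfies

$$\eta\le256\lambda^2\,\frac{\theta_a^2\,\omega(v)}{\mathrm{cost}(v)}\le256\lambda^2\min\Big\{1,\frac W{\mathrm{cost}(v)}\Big\}\le256\lambda^2\Big(\frac W{\mathrm{cost}(v)}\Big)^{\alpha}=\frac{\alpha\beta^2y}{32}.\tag{8}$$

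*Few active nodes are split.* Let $\Psi(v)$ be the largest number of leaves of an admissible tree with root region $K_v$. Here, the root label must be $a(v)$ if $a(v)\neq*$, and it is arbitrary otherwise. Then $1\le\Psi(v)\le M^*$.

Enlarging a region keeps its cuts wide, so the children $v_1,v_2$ of $v$ satisfy $\Psi(v_i)\le\Psi(v)$. After a good split, we can join optimal trees for the two children under $v$. This gives $\Psi(v_1)+\Psi(v_2)\le\Psi(v)$.

Define the nondecreasing function $g(x)=\max\{1,\,3-(c_0/x)^\alpha\}$, with $g(0)=1$. The *frontier* initially consists of the root. Whenever an active node is split, we replace it in the frontier by its children. Let

$$\Phi=\sum_{v\text{ in the frontier}}g(\mathrm{cost}(v))\,\Psi(v).$$

Consider the split of an active node $v$, for which $g(\mathrm{cost}(v))=3-y$.

- Any split increases $\Phi$ by at most $3\Psi(v)$.
- A good split does not increase $\Phi$.
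- A good and balanced split decreases $\Phi$ by at least $\alpha\beta y\,\Psi(v)$. Indeed, $(1-\beta)^{-\alpha}\ge1+\alpha\beta$, so $g$ is at most $3-y-\alpha\beta y$ at both children.

By Lemma 3.4 and (8), the last case has probability at least $\beta/2$. Put $z=\Psi(v)/M^*\le1$. The expected factor by which $\exp(\Phi/(3M^*))$ changes is at most

$$1+\eta(e^z-1)-\frac\beta2\big(1-e^{-\alpha\beta yz/3}\big)\le1+\frac{\alpha\beta^2yz}{16}-\frac{\alpha\beta^2yz}{12}\le1 .$$

So $\exp(\Phi/(3M^*))$ is a supermartingale with initial value at most $e$. By Markov's inequality, with probability at least $1-\delta/2$, the final value of $\Phi$ is at most $U=3M^*\ln(2e/\delta)$. Each frontier node contributes at least $1$ to $\Phi$, so fewer than $U$ active nodes are split in that event.

*The movement becomes small.* A node with label $*$ has $\mathrm{cost}(v)>\omega(v)$. Hence every inactive frontier node has cost at most $\theta^2\omega(v)+c_0$. By (7), the points in such nodes contribute at most $\theta^2W+mc_0=2\theta^2W$ to the movement. All other points lie in active leaves.

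Call a step successful if it splits an active node or if the movement is already at most $4\theta^2W$. Each step succeeds with probability at least $1/2$. By (2) and (6), more than $U$ steps succeed with probability at least $1-\delta/2$. If both events occur, the movement has dropped to at most $4\theta^2W\le\gamma^2\,\mathrm{OPT}$. □

### 3.3. Proof of Theorem 3.1

For leaf weights, apply Lemma 3.5 with $\gamma=\varepsilon/3$ and then Lemma 2.2. Further samples do not increase the movement.

For nearest-point weights, it suffices to reach $\mathrm{cost}(P,S)\le(\varepsilon/3)^2\,\mathrm{OPT}$. We count productive samples in the manner of Aggarwal et al. [2009]. Call a point $p$ *useful* if $\mathrm D(p,S)>\varepsilon\rho_*(p)/10$ for the current set $S$.

**CLAIM 3.6.** *At most $kL(21/\varepsilon)^d$ samples are useful when they are drawn. As long as $\mathrm{cost}(P,S)>(\varepsilon/3)^2\,\mathrm{OPT}$, the useful points contribute at least half of $\mathrm{cost}(P,S)$.*

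PROOF. Divide the useful samples into $kL$ groups according to their nearest center in $C^*$ and their value $\rho$ of $\rho_*$. The points of a group lie in a ball of radius $\rho$ and are more than $\varepsilon\rho/10$ apart. By comparing volumes, a group has at most $(1+20/\varepsilon)^d$ points. For the second statement, note that the points that are not useful contribute at most $\varepsilon^2\,\mathrm{OPT}/20$. □

Let $\varepsilon\le\gamma\le1$. First apply Lemma 3.5, with $\delta/2$, to make the movement at most $\gamma^2\,\mathrm{OPT}$. Recall that $r(p)\ge\mathrm D(p,S)$. Until the goal is reached, each further sample is therefore useful with probability at least $\varepsilon^2/(18\gamma^2)$. By (2) and Claim 3.6, another $\mathcal O(\gamma^2k\varepsilon^{-d-2}\log(n)\log(2/\delta))$ samples suffice with probability at least $1-\delta/2$.

Up to a constant and the logarithmic factors in the theorem, the total number of samples is at most

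$$\frac k{\varepsilon^d}+\frac{k^d}\gamma+\frac{\gamma^2k}{\varepsilon^{d+2}} .$$

At $\gamma_0=(k^{d-1}\varepsilon^{d+2})^{1/3}$, the last two terms both equal $k^{(2d+1)/3}/\varepsilon^{(d+2)/3}$. Choose $\gamma$ as the point of $[\varepsilon,1]$ closest to $\gamma_0$. If $\gamma_0<\varepsilon$, the second term only gets smaller, and the third is $k/\varepsilon^d$. If $\gamma_0>1$, the third term only gets smaller, and the second is $k^d$. In all cases, the sum is $\mathcal O(F_{\rm near}(k,\varepsilon))$. □

In AdaptiveCoreset, each sample is useful with probability at least $1/2$ until the goal is reached. So $\mathcal O(k\varepsilon^{-d}\log n+\log(1/\delta))$ samples suffice. This is the bound of Bhattacharya et al. [2022], with the dependence on $\delta$ made explicit.

## 4. LOWER BOUNDS

We now show that the algorithms fail when they take substantially fewer samples.

**THEOREM 4.1.** *There is a constant $c>0$, depending only on $d$, such that the following holds for all $k\ge2$, $\varepsilon\le c$, and $m\ge1/c$.*

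(a) *If $n\ge m^2$ and $m\le c\,k\varepsilon^{-d}\log n$, there is an input of $n$ points on which* AdaptiveCoreset *fails to compute a $(k,\varepsilon)$-coreset with probability at least $3/4$.*

(b) *For either choice of weights, if $m\log^dm\le c\,F(k,\varepsilon)$, there is an input of $m^{\mathcal O(1)}$ points on which* TreeCoreset *fails to compute a $(k,\varepsilon)$-coreset with probability at least $3/4$.*

Our inputs consist of close pairs, each with one heavy and one light location. When the algorithm stops, it has sampled almost all heavy locations and few light ones. Most light locations are then moved in the same direction.

In this section, $\mu(x)$ is the multiplicity of location $x$, and $e_1,\dots,e_d$ is the standard basis. We fix an integer $H$ that is sufficiently large in terms of $d$. Then we fix $C_0\ge8\sqrt H$ sufficiently large in terms of $d$ and $H$.

### 4.1. Fields of Pairs

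A *field* has a dimension $j\in\{1,d\}$, positive integer parameters $h,\nu,J$, and a spacing $s\ge8\sqrt H$. Put

$$g=\Big\lceil\big(2\nu/(h^jJ)\big)^{1/j}\Big\rceil,\qquad Z=sg,\qquad \Gamma=5Z\cdot\{1,\dots,h\}^j .$$

For each $z\in\Gamma$ and each level $0\le l<J$, divide the cube $z+2^{-l}[Z,2Z]^j$ into $g^j$ *boxes* of side length $2^{-l}s$. This gives at least $2\nu$ boxes with disjoint interiors.

Choose a uniformly random sequence of $\nu$ distinct boxes. In the $i$-th box, say of level $l$, choose $a_i$ uniformly from the concentric cube of half the side length, and put

$$b_i=a_i+2^{-l}e_1,\qquad \mu(b_i)=4^l,\qquad \mu(a_i)=4^lH .$$

The field consists of these pairs and a *root* location at the origin, whose multiplicity is specified later.

We have $\mu(b_i)\,\mathrm D^2(a_i,b_i)=1$. Every other location of the field is at distance at least $2^{-l}s/8\ge\sqrt H\,\mathrm D(a_i,b_i)$ from both $a_i$ and $b_i$. For TreeCoreset, we always take $J=1$ and $s\ge C_0\log(2\nu)$.

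Every input below is a union of translated fields. For AdaptiveCoreset, it is a single field. The *start state* is the state in which exactly the roots have been sampled and each point is represented by the root of its own field. In this subsection, we run the algorithm from the start state. Probabilities include the choice of the fields.

We use exponential clocks, as Makarychev et al. [2020] do for $k$-means++. Each location $x$ gets an independent exponential variable $\xi_x$ of mean $1$. Let $Y_t(x)$ be the value of $\mu(x)r(x)^2$ at time $t$. Location $x$ is sampled when $\int_0^tY_{t'}(x)\,dt'$ reaches $\xi_x$. By memorylessness, the sequence of samples has the same distribution as in Algorithm 2.1. We let the process continue beyond the $m$-th sample.

The value $Y_t(x)$ is $0$ if $x$ has been sampled. It is $1$ if $x=b_i$ and $\mathrm{rep}(x)=a_i$. In all other cases, it is at least $H$. Since $Y_t(x)$ is nonincreasing in $t$,

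$$\Pr[Y_t(x)\ge y]\le\Pr[\xi_x\ge ty]=e^{-ty}\qquad(y>0).\tag{9}$$

Call a pair *torn* if, at some time $t\le1$, both of its locations are unsampled and lie in different leaves. For AdaptiveCoreset, no pair counts as torn.

**LEMMA 4.2.** *Each pair is torn with probability at most $1/H$.*

PROOF. We work in the field of the pair $(a,b)$, viewed in $\mathbb R^j$. We intersect all regions with the cube $Q=[0,7hZ]^j$, which contains the field.

Delete the pair, and run the process on the remaining locations with the same clocks. The two processes make the same cuts until $a$ or $b$ is sampled. So, if the pair is torn, the segment $[a,a+e_1]$ meets a face created by a cut of the reduced process by time $1$. Let $\mathcal A$ be the total $(j-1)$-dimensional volume of these faces. The set of such positions $a$ has volume at most $\mathcal A$.

At least half of the boxes are not occupied by the other pairs. Given the reduced process, $a$ therefore has density at most $2^{j+1}/(hZ)^j$. Hence the pair is torn with probability $\mathcal O(\mathrm E[\mathcal A]/\mathrm{vol}(Q))$.

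To bound $\mathcal A$, let $n_v$ be the number of locations in node $v$ of the reduced process, and put

$$\psi(v)=\mathrm{surf}(K_v)+\frac{32j}s\,\mathrm{vol}(K_v)\log n_v ,$$

where $\mathrm{surf}$ denotes surface area. The sum of $\psi$ over the leaves at time $1$ is at least $\mathcal A$.

Suppose that $v$ is split by a sample at distance at least $s/8$ from $q_v$, and that the new face has area $X$. The total surface area grows by $2X$. Each child contains a cone of height at least $s/16$ over the face, so its volume is at least $sX/(16j)$. One child has at most $n_v/2$ locations. Hence the sum of $\psi$ does not increase.

In any other split, the sample is the partner of $q_v$. Such a split occurs at rate at most $H$ in each leaf. It increases the sum by at most $\psi(v)$, since surface area is monotone on convex bodies. By Gronwall's inequality, the expected sum at time $1$ is at most $e^H$ times its initial value. The initial value is $\mathcal O(\mathrm{vol}(Q)\log(2\nu)/s)$. So the pair is torn with probability at most $e^H\cdot\mathcal O(1/C_0)\le1/H$. □

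**LEMMA 4.3.** *Suppose that there are $m_0$ roots and $N$ pairs, where $N$ is sufficiently large and*

$$N/400\le m-m_0-N\le N/200.\tag{10}$$

*Fix a nonempty set $I$ of indices of pairs. With probability at least $0.9$, both of the following hold after the $m$-th sample.*

(i) *At least $|I|/2$ indices $i\in I$ satisfy $\mathrm{rep}(b_i)=a_i$.*

(ii) *Over the locations $x$ of the pairs in $I$, the values $Y(x)$ that are at least $H$ sum to at most $|I|/H^2$.*

PROOF. Suppose that pair $i$ is not torn, and consider times up to $1$. While both of its locations are unsampled, $r(b_i)\le r(a_i)+\mathrm D(a_i,b_i)\le2r(a_i)$, and so $Y(b_i)\le4Y(a_i)/H$. Once $a_i$ is sampled, $Y(b_i)\le1$. Thus, if $b_i$ is sampled by time $t\le1$, then $\xi_{b_i}\le4\xi_{a_i}/H+t$. With Lemma 4.2, we get

$$\Pr[b_i\text{ is sampled by time }t]\le t+5/H.\tag{11}$$

Let $T$ be the time of the $m$-th sample. Put $t_1=H^{-1/2}$ and $t_2=1/100$. By (10), at least $N/400$ of the locations $b_i$ have been sampled at time $T$. So (11) and Markov's inequality give $\Pr[T\le t_1]\le0.01$.

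Every $a_i$ with $\xi_{a_i}\le Ht_2$ and every $b_i$ with $\xi_{b_i}\le t_2$ is sampled by time $t_2$. The number of these locations is a sum of $2N$ independent indicators with mean at least $1.009N$. By (10) and Chebyshev's inequality, $\Pr[T>t_2]\le0.01$.

By (9), each location $x$ satisfies

$$\mathrm E\big[Y_{t_1}(x)\,\mathbf 1_{Y_{t_1}(x)\ge H}\big]\le(H+\sqrt H)\,e^{-\sqrt H}\le\frac1{200H^2}.$$

So, with probability at least $0.99$, statement (ii) holds at time $t_1$ and hence at all later times. Finally, by (11), with probability at least $0.95$, fewer than $|I|/4$ of the locations $b_i$ with $i\in I$ are sampled by time $t_2$.

Assume that these two events occur and that $t_1<T\le t_2$. Then (ii) holds at time $T$, so fewer than $|I|/4$ indices $i\in I$ have $Y_T(b_i)\ge H$. Fewer than $|I|/4$ have $Y_T(b_i)=0$. All others satisfy $\mathrm{rep}(b_i)=a_i$. □

Let $P_I$ be the multiset of points in the pairs of $I$, and suppose that their fields have the same parameter $Z$. Call a center set $C$ *positive* for $I$ if $\mathrm{cost}(P_I,C)\le10dHZ^2|I|$ and

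$$\mu(b_i)\big(\mathrm D^2(b_i,C)-\mathrm D^2(a_i,C)\big)\ge2Z\quad\text{for all }i\in I.$$

Call it *negative* if the cost bound holds and all these differences are at most $-2Z$.

For a single field, $\{0\}\cup\Gamma$ is positive. Indeed, a pair in $z+2^{-l}[Z,2Z]^j$ has nearest center $z$, and its difference equals $2^l\langle a_i+b_i-2z,e_1\rangle\ge2Z$. In the same way, $\{0\}\cup(\Gamma+3Ze_1)$ is negative if $J=1$.

**LEMMA 4.4.** *Assume* (i) *and* (ii)*. Let $\pi$ satisfy $\mathrm D(x,\pi(x))\le r(x)$ on $P_I$, and let $\pi(b_i)=a_i$ whenever $i\in I$ and $\mathrm{rep}(b_i)=a_i$. Then*

$$\mathrm{err}_I(C)=\sum_{p\in P_I}\big(\mathrm D^2(p,C)-\mathrm D^2(\pi(p),C)\big)$$

*is at least $Z|I|/2$ if $C$ is positive, and at most $-Z|I|/2$ if $C$ is negative.*

PROOF. Locations with $Y=0$ contribute nothing. Those with $Y=1$ contribute at least $Z|I|$ in absolute value, with the required sign. Any other point $p$ contributes at most $2\,\mathrm D(p,C)r(p)+r(p)^2$ in absolute value. By (ii) and the Cauchy–Schwarz inequality, these terms sum to at most

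$$2\sqrt{10dHZ^2|I|\cdot|I|/H^2}+|I|/H^2\le Z|I|/2 .\qquad\square$$

The assumptions on $\pi$ always hold for leaf weights. They hold for nearest-point weights if $I$ comes from a $d$-dimensional field whose boxes contain no points of other fields.

### 4.2. Combs

For $d\ge2$, we can force the tree to treat many almost identical fields separately. Let $\Lambda=m^{C_2}$ for a sufficiently large integer constant $C_2$. All fields that we use have $h\le m^{\mathcal O(1)}$, diameter $m^{\mathcal O(1)}$, and $m^{\mathcal O(1)}$ points outside their roots. These exponents do not depend on $C_2$. For $1\le i\le d$, put

$$u_i=\Lambda^{-d(d+1-i)},\qquad \mu_i=\Lambda^{(2d+1)(d+1-i)},\qquad\text{so that}\quad\mu_iu_i^2=\Lambda^{d+1-i}.$$

Let $G_1=\{0\}$, and let $G_i=G_{i-1}+u_i\{0,\dots,h-1\}e_i$ for $2\le i\le d$.

Take a one-dimensional field with parameters $h$ and $\nu$ on the first axis. The *comb* is the union of its $h^{d-1}$ translates by the points of $G_d$. The root at the origin has multiplicity $\mu_1$, and the roots in $G_i\setminus G_{i-1}$ have multiplicity $\mu_i$. We may also add a *remote field*. This is a $d$-dimensional field, translated by $\Lambda^de_1$, whose root has multiplicity $\Lambda$.

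**LEMMA 4.5.** *For every outcome of the fields,* TreeCoreset *reaches the start state with probability at least $0.99$.*

PROOF. We show that each step behaves as follows, except with probability $m^{\mathcal O(1)}/\Lambda$. A union bound then proves the lemma.

The first sample is the origin, because of its multiplicity. If there is a remote field, its root now has $Y=\Lambda^{2d+1}$, while the other values of $Y$ sum to at most $m^{\mathcal O(1)}\Lambda^{2d}$. So this root is sampled next, and the cut separates the remote field from the comb.

Then, in stage $i=2,\dots,d$, the locations of $G_i\setminus G_{i-1}$ are sampled. At the start of this stage, by induction, the leaf of each $y\in G_{i-1}$ consists of the points of the comb that agree with $y$ in coordinates $2,\dots,i-1$.

During the stage, an unsampled location of $G_i$ differs from its representative only in coordinate $i$. It has $Y\ge\mu_iu_i^2=\Lambda^{d+1-i}$. Since $r(x)\le\|x\|$, a location in $G_l\setminus G_{l-1}$ with $l>i$ has $Y\le dh^2\mu_lu_l^2\le dh^2\Lambda^{d-i}$. The pairs contribute $m^{\mathcal O(1)}$ in total. So the next sample lies in $G_i$.

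The side of the resulting cut to which a point goes depends only on its coordinate $i$, even in case of a tie. This gives the induction hypothesis for the next stage. After stage $d$, we have reached the start state. □

Although the comb has $h^{d-1}$ roots, few centers serve it well. Let

$$X=\bigcup_{i=2}^du_i\{0,\dots,h-1\}e_i,\qquad|X|\le(d-1)h .$$

A root in $G_i\setminus G_{i-1}$ costs at most $\mu_i\,dh^2u_{i-1}^2\le dh^2/\Lambda$ with respect to $X$. All translates lie within distance $dhu_d$ of the first axis. Thus, if the comb has $N\le m$ pairs, we obtain the following two facts.

(C1) The set $X\cup\Gamma$ has at most $dh$ centers and is positive for the set of all pairs of the comb. The comb costs $\mathcal O(NZ^2)$ with respect to it.

(C2) With respect to $X$ and the $2\nu$ pair locations on the first axis, the comb costs at most $1$.

### 4.3. Proof of Theorem 4.1

In each construction below, the start state is reached with probability at least $0.99$, whatever the fields are. So the conclusion of Lemma 4.3 holds with probability more than $3/4$. By averaging, this is also true for some fixed input.

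We can always satisfy (10). Our combs have $h=\mathcal O(m^{1/d})$, and thus $o(m)$ roots. Our remote fields have at most $m/2$ pairs. The values of $N$ allowed by (10) form an interval of length $\Omega(m)$ between $0.9m$ and $m$. Changing $\nu$ by one changes $N$ by $1$ for a single field and by $h^{d-1}=o(m)$ for a comb. We choose $\nu$ accordingly.

*A single field.* Take a $d$-dimensional field with $h=\lfloor(k-1)^{1/d}\rfloor$ whose root holds at least $99\%$ of the points. Let $I$ contain all pairs. The set $\{0\}\cup\Gamma$ has at most $k$ centers and cost $\mathcal O(Z^2|I|)$. By Lemma 4.4, its relative error is $\Omega(1/Z)$.

For part (a), let $s=8\sqrt H$, and let $J$ be the largest integer with $100(H+1)4^Jm\le n$. Since $n\ge m^2$ and $m$ is large, $J=\Theta(\log n)$. Put all remaining points at the root. The relative error is

$$\Omega\big(\min\{1,(k\log(n)/m)^{1/d}\}\big),$$

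which exceeds $\varepsilon$ if $c$ is small enough. This proves (a).

*A comb with a remote field.* Let $I$ contain the $\nu'$ pairs of the remote field, and let $h'$ and $Z'$ be its other parameters. Form $C^+$ and $C^-$ by adding the same centers for the comb to the positive and the negative center set of the remote field.

The comb and the remote field are much farther apart than their diameters. So neither the map $\pi$ nor the assignment to centers crosses between them, and the comb contributes the same error to $C^+$ and $C^-$. (Subtracting the errors of two opposite queries is a common device; see, e.g., Hu et al. [2026].) By Lemma 4.4, the two total errors differ by at least $Z'\nu'$. If the comb costs $\mathcal O(Z'^2\nu')$, one of the two center sets therefore has relative error $\Omega(1/Z')$. This holds for both choices of weights.

*Part (b) for $m\le(k/(8d))^d$.* If $d=1$, take $m+1$ distinct points and use the sample as the center set. The relative error is $1$.

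If $d\ge2$, take a comb with $h=\lceil m^{1/d}\rceil$ and $s=C_0\log(2m)$. It has $\nu\le h$. Add a remote field with $h'=\nu'=1$ and spacing $C_0$. With the centers of (C2), we use at most $(d+1)h+2\le k$ centers. The relative error is $\Omega(1)$, which exceeds $\varepsilon$ if $c$ is small.

*Part (b) for $m>(k/(8d))^d$.* All fields now have spacing $C_0\log(2m)$. The single field has $Z=\mathcal O((m/k)^{1/d}\log m)$. For both choices of weights, it gives relative error

$$\Omega\big((k/m)^{1/d}/\log m\big).\tag{12}$$

If $d=1$ or $k<4d$, then $F(k,\varepsilon)=\mathcal O(k/\varepsilon^d)$, and (12) suffices.

Otherwise, take a comb with $h=\lfloor k/(2d)\rfloor$. It has $\nu\le m/h^{d-1}$, and hence $Z=\mathcal O(mk^{-d}\log m)$. For leaf weights, (C1) and Lemma 4.4 give relative error

$$\Omega\big(k^d/(m\log m)\big).\tag{13}$$

For nearest-point weights, put $x=(m^3/k^{2d+1})^{1/(d+2)}=\Omega(1)$ and $\nu'=\lceil kx^d\rceil$. We claim that some input gives relative error

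$$\Omega\big(1/(x\log m)\big).\tag{14}$$

If $\nu'>m/2$, this follows from (12). Otherwise, add to the comb a remote field with $\nu'$ pairs and $h'=\lfloor(k/2-1)^{1/d}\rfloor$. Then $Z'=\Theta(x\log m)$. With the centers of (C1), we use at most $k$ centers in total, and the comb costs

$$\mathcal O(m^3k^{-2d}\log^2m)=\mathcal O(kx^{d+2}\log^2m)=\mathcal O(Z'^2\nu').$$

This proves (14).

By assumption, $m\log^dm$ is at most $3c$ times one of the terms of $F(k,\varepsilon)$. For small $c$, this term is not $k^d$, because $m>(k/(8d))^d$. If it is $k/\varepsilon^d$, $k^d/\varepsilon$, or $k^{(2d+1)/3}/\varepsilon^{(d+2)/3}$, then the relative error in (12), (13), or (14), respectively, exceeds $\varepsilon$. □

## 5. THE STREAMING ALGORITHM

### 5.1. Merge and Reduce

StreamKM++ uses TreeCoreset as the reduce step of the merge-and-reduce technique [Har-Peled and Mazumdar 2004]. It treats a point of integer weight $w$ as $w$ copies and stores $\mathcal O(m\log n)$ weighted points. Theorem 3.1 applies to this algorithm without modification.

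**COROLLARY 5.1.** *For either choice of weights and a suitable $m=F(k,\varepsilon)\log^{\mathcal O(d)}(2kn/(\delta\varepsilon))$, the summary that* StreamKM++ *extracts from a stream of $n$ points is a $(k,\varepsilon)$-coreset with probability at least $1-\delta$.*

PROOF. There are at most $n$ reduce steps, each on a multiset of at most $n$ points. They are nested to depth at most $t=\lceil\log n\rceil+2$. Apply Theorem 3.1 to each step, conditioned on its input, with precision $\varepsilon/(2t)$ and error probability $\delta/n$. Taking unions preserves the coreset property. So, with probability at least $1-\delta$, every cost changes by a factor between $(1-\varepsilon/(2t))^t\ge1-\varepsilon$ and $(1+\varepsilon/(2t))^t\le1+\varepsilon$. □

### 5.2. Complexity

The near-linear running time given by Ackermann et al. assumes that the tree is balanced. Lemma 3.4 yields a bound without this assumption. Let the spread $\Delta$ be the ratio between the largest and the smallest nonzero distance in $P$.

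**COROLLARY 5.2.** *For every $m$,* TreeCoreset *with leaf weights runs in expected time $\mathcal O(n\log(n\Delta))$.*

PROOF. All positive node costs lie within a factor $n\Delta^2$ of each other. So the leaf containing a fixed point undergoes $\mathcal O(\log(n\Delta))$ balanced splits. By Lemma 3.4, it undergoes $\mathcal O(\log(n\Delta))$ splits in expectation.

Selecting and splitting a leaf $v$, and updating the sums stored at its ancestors, takes time $\mathcal O(|P_v|+\mathrm{depth}(v))$. We charge the first term to the points of $P_v$ and the second to the new sample. Each point is then charged at most a constant times the number of splits of its leaf. □

## REFERENCES

ACKERMANN, M. R., MÄRTENS, M., RAUPACH, C., SWIERKOT, K., LAMMERSEN, C., AND SOHLER, C. 2012. StreamKM++: A clustering algorithm for data streams. *ACM J. Exp. Algor. 17*, Article 2.4.

AGGARWAL, A., DESHPANDE, A., AND KANNAN, R. 2009. Adaptive sampling for $k$-means clustering. In *Proceedings of APPROX*. 15–28.

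ARTHUR, D. AND VASSILVITSKII, S. 2007. k-means++: The advantages of careful seeding. In *Proceedings of SODA*. 1027–1035.

BHATTACHARYA, A., FREUND, Y., AND JAISWAL, R. 2022. On the $k$-means/median cost function. *Inf. Process. Lett. 177*. arXiv:1704.05232.

COHEN-ADDAD, V., SAULPIC, D., AND SCHWIEGELSHOHN, C. 2021. A new coreset framework for clustering. In *Proceedings of STOC*. arXiv:2104.06133.

DASGUPTA, S. AND FREUND, Y. 2008. Random projection trees for vector quantization. arXiv:0805.1390.

HAR-PELED, S. AND MAZUMDAR, S. 2004. On coresets for $k$-means and $k$-median clustering. In *Proceedings of STOC*. 291–300.

HU, J., HUANG, L., LI, J., AND XU, B. 2026. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.

KLAIN, D. A. AND ROTA, G.-C. 1997. *Introduction to Geometric Probability*. Cambridge University Press.

MAKARYCHEV, K., REDDY, A., AND SHAN, L. 2020. Improved guarantees for $k$-means++ and $k$-means++ parallel. In *Proceedings of NeurIPS*. arXiv:2010.14487.

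PATERSON, M. S. AND YAO, F. F. 1990. Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete Comput. Geom. 5*, 485–503.

VERMA, N., KPOTUFE, S., AND DASGUPTA, S. 2009. Which spatial partition trees are adaptive to intrinsic dimension? In *Proceedings of UAI*. arXiv:1205.2609.
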